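\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\Hx}{\mathcal{H}_X}
\newcommand{\Ho}{\mathcal{H}_{\Omega}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ev}[1]{\mathcal{E}_{x(#1)}}
\newcommand{\prj}{\mathbf{P}_\Omega}
\newcommand{\dotp}[1]{\langle#1\rangle}
\newcommand{\dist}{\operatorname{dist}}

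\begin{document}

\title{Quasi-Periodic and Almost Periodic Excitation in RKHS Embedded Adaptive Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which trajectories make the adaptive estimator embedded in a reproducing kernel Hilbert space (RKHS) converge in the RKHS norm. The persistence of excitation (PE) conditions that are used for this purpose can hold only on finite-dimensional subspaces. We prove that they are not needed when the trajectory is quasi-periodic, provided that the kernel and the parametrization of the torus have a finite number of derivatives that depends only on the number $m$ of frequencies. For every frequency vector and every phase, the projection of the function error onto the subspace indexed by the whole positive limit set tends to zero in norm. The state error decays polynomially, uniformly over bounded sets of initial errors and frequency vectors. For $m\le2$, one derivative is enough for norm convergence. We then show that norm convergence does not extend to infinitely many frequencies. For every Sobolev-Mat\'ern kernel of order $\nu>1$ in dimension $d\ge3$, every smooth simple closed orbit has arbitrarily small almost periodic perturbations, produced by a known input, along which it fails, although each individual function is persistently excited. We also show that a general kernel needs at least $(m-1)/2$ derivatives. As an application, model reference adaptive control of a controllable plant of order $d$, with a Gaussian kernel and $d$ rationally independent sinusoids in the command, identifies every nonlinearity in the RKHS uniformly on the whole state space.
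\end{abstract}

\section{Introduction}
\label{sec:intro}
An adaptive estimator identifies an uncertain ordinary differential equation (ODE) only if its estimate of the unknown term converges. We consider this question for the model problem
\begin{equation}
\label{eq:plant}
\dot x(t)=Ax(t)+Bf(x(t))+u(t),
\end{equation}
where the state $x(t)\in X=\Rd$ is measured. The Hurwitz matrix $A$, the vector $B\neq0$ and the input $u$ are known, and $u=0$ is allowed. The unknown function $f$ belongs to a reproducing kernel Hilbert space (RKHS) $\Hx$. In the RKHS embedding method \cite{bobade,source}, the state error $\tilde x$ and the function error $\tilde f$ obey
\begin{equation}
\label{eq:err}
\begin{bmatrix}\dot{\tilde x}\\ \dot{\tilde f}\end{bmatrix}
=\begin{bmatrix}A&B\ev{t}\\ -\mu(B\ev{t})^*P&0\end{bmatrix}
\begin{bmatrix}\tilde x\\ \tilde f\end{bmatrix}.
\end{equation}
Here $\mathcal E_x$ is evaluation at $x$, $\mu>0$ is the gain, and $A^TP+PA=-Q$ with $Q$ symmetric positive definite.

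Guo, Paruchuri and Kurdila \cite{source} proved that $\|\prj\tilde f(t)\|\to0$ when the trajectory satisfies a partial persistence of excitation (PE) condition on a set $\Omega$. The operator $\prj$ projects onto the closed span $\Ho$ of the kernel functions centered in $\Omega$. Their simulation suggests that convergence takes place over the whole positive limit set. Their theorem does not reach this conclusion, because partial PE forces $\Ho$ to be finite dimensional (Section~\ref{sec:classes}). For the usual kernels this excludes even a closed orbit.

The main result of this paper establishes norm convergence over the whole positive limit set for all sufficiently smooth quasi-periodic trajectories and kernels. A second result shows that the same statement is false for almost periodic trajectories, already for the family of kernels used in \cite{source}. Estimation of finitely many parameters makes no such distinction between the two classes.

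\subsection{Historical Perspectives}
For finitely many parameters, PE characterizes uniform asymptotic stability of the error equations \cite{morgan}. It is usually obtained from sums of sinusoids. Boyd and Sastry \cite{boyd} showed that parameter convergence in adaptive control of linear plants is decided by comparing the number of spectral lines of the command with the number of parameters. For finite networks of radial basis functions, PE follows when the trajectory keeps returning near each center \cite{knw}, and this underlies learning along periodic and recurrent orbits \cite{wang}. These arguments rely on the smallest eigenvalue of a finite Gramian, which gives no useful bound as the number of basis functions grows.

\subsection{Non-parametric Estimation of Functions}
Infinite-dimensional PE conditions were studied for distributed parameter systems in \cite{baumeister}, and for RKHS embedding in \cite{bobade,source}. For kernels with enough bump functions, an excited set lies in the positive limit set \cite{kgp}. Sufficient conditions for the excitation of finitely many kernel centers appear in \cite{pgk}, and approximation errors on bounded time intervals in \cite{approx}. Brivadis, Chaillet and Auriol \cite{brivadis} point out that the usual PE inequality is impossible in infinite dimensions, and they replace it by a weighted inequality. Convergence of tracking and prediction errors for kernel adaptive laws is proved in \cite{boffi}. A stochastic algorithm with decreasing gains and regularization is analyzed under another excitation condition in \cite{online}.

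The discrete counterpart of \eqref{eq:err} is a product of orthogonal projections. Cyclic products converge in norm \cite{halperin}. Kwapie\'n and Mycielski \cite{km} treated the Kaczmarz algorithm for sequences of vectors whose inner products depend only on the difference of the indices. That symmetry is absent here, since $\knl(x(t),x(s))$ is in general not a function of $t-s$. In the negative direction, Paszkiewicz \cite{pasz} and Kopeck\'a and M\"uller \cite{kopecka} constructed subspaces for which a product of projections diverges in norm. We borrow their idea of carrying a vector through infinitely many orthogonal directions with a summable loss of length. In Theorem~\ref{th:ap}, however, the Hilbert space and its evaluation functionals are prescribed, and only the trajectory can be varied.

\subsection{Our Contributions}
To our knowledge, the following results are new.
\begin{enumerate}
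\item Theorem~\ref{th:main} gives $\|\prj\tilde f(t)\|\to0$ on the positive limit set $\Omega$ of every quasi-periodic trajectory with $m$ frequencies, if the kernel and the torus have $r_m$ derivatives for an explicit $r_m$. There is no arithmetic condition on the frequencies and no exceptional phase. The state error has a polynomial bound that is unaffected by small divisors. Fewer derivatives are needed for Diophantine frequencies, and one derivative gives norm convergence if $m\le2$.
\item Theorem~\ref{th:ap} gives smooth almost periodic trajectories without norm convergence, for each Sobolev-Mat\'ern kernel with $\nu>1$ and $d\ge3$. They lie arbitrarily close to any given smooth simple closed orbit and are realized in \eqref{eq:plant} through the input $u$. Thus PE cannot be repaired by letting its constants depend on the test function.
\item Theorem~\ref{th:rough} shows that the smoothness in Theorem~\ref{th:main} must grow with $m$. Fewer than $(m-1)/2$ derivatives of the kernel do not suffice in general, even for Diophantine frequencies.
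\end{enumerate}
All results concern the noise-free, infinite-dimensional estimator with $f\in\Hx$.

Section~\ref{sec:review} reviews the facts about RKHS that we use, and Section~\ref{sec:problem} sets up the problem. Convergence is proved in Section~\ref{sec:conv}, and its limits are the subject of Section~\ref{sec:fail}. Section~\ref{sec:appl} discusses the choice of kernel and the application to adaptive control.

\section{Review of RKHS}
\label{sec:review}
\subsection{Notations}
The Euclidean norm is $|\cdot|$. Norms in other Hilbert spaces and operator norms are written $\|\cdot\|$, and inner products $\dotp{\cdot,\cdot}$. We set $\TT^m=\RR^m/\ZZ^m$ and $\BB_N=\{n\in\ZZ^m:\max_i|n_i|\le N\}$. The positive constants $C$ and $c$ may change from line to line.

\subsection{Smooth Kernels}
The kernel $\knl$ is continuous and satisfies $\knl(x,x)\le\bar k^2$. We write $\knl_x=\knl(\cdot,x)$, so that $g(x)=\dotp{g,\knl_x}$. The space $\Hx$ is then separable, and convergence in $\Hx$ implies uniform convergence on $X$.

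\begin{definition}
The kernel is \emph{of class $C^r$} if the map $x\mapsto\knl_x$ from $X$ to $\Hx$ is $C^r$. Non-integer $r$ refers to the H\"older classes.
\end{definition}

A translation invariant kernel with spectral density $S$ is of class $C^r$, for an integer $r$, if $\int|\lambda|^{2r}S(\lambda)\,d\lambda<\infty$. Hence the Gaussian kernel is of every class. The Sobolev-Mat\'ern kernel of order $\nu$ has $S(\lambda)=c(a^2+|\lambda|^2)^{-s}$ with $s=\nu+d/2$, and it is of class $C^r$ for integers $r<\nu$. Its RKHS is $W^{s,2}(\Rd)$ \cite{wendland}, which contains $C_c^\infty(\Rd)$. On this space the operator $M_\psi$ of multiplication by a real $\psi\in C_c^\infty(\Rd)$ is bounded, and
\begin{equation}
\label{eq:comm}
M_\psi^*-M_\psi=(a^2-\Delta)^{-s}\,[\psi,(a^2-\Delta)^s]\quad\text{is compact}.
\end{equation}
Indeed, this is a pseudodifferential operator of order $-1$ whose symbol decays rapidly in $x$ \cite{taylor}.

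\subsection{Subspaces of an RKHS}
For $\Omega\subseteq X$ let
\[
\Ho=\overline{\operatorname{span}}\{\knl_x:x\in\Omega\},\qquad
\calV_\Omega=\{g\in\Hx:g|_\Omega=0\}.
\]
By the reproducing property these subspaces are orthogonal complements. The corresponding projections are $\prj$ and $\prj^\perp$. The function $\prj f$ has the least norm among those that agree with $f$ on $\Omega$ \cite{aronszajn}.

\section{Problem Statement}
\label{sec:problem}
\subsection{RKHS Embedding Method}
The estimator is
\[
\dot{\hat x}=A\hat x+B\hat f(t,x(t))+u(t),\qquad
\dot{\hat f}=\mu\,\knl_{x(t)}B^TP(x-\hat x),
\]
and the errors $\tilde x=x-\hat x$, $\tilde f=f-\hat f$ satisfy \eqref{eq:err}. We normalize them by
\[
\xi=P^{1/2}\tilde x,\quad g=\mu^{-1/2}\tilde f,\quad A_0=P^{1/2}AP^{-1/2},\quad b=\mu^{1/2}P^{1/2}B.
\]
Then $Q_0=-(A_0+A_0^T)$ is positive definite. With the \emph{regressor} $k(t)=\knl_{x(t)}$, the error equations become
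\begin{equation}
\label{eq:sys}
\dot\xi=A_0\xi+b\dotp{k(t),g},\qquad \dot g=-k(t)\,b^T\xi .
\end{equation}
We also use \eqref{eq:sys} for other bounded continuous regressors with values in a Hilbert space. We abbreviate it as $\dot z=\calA(k(t))z$ on $\calZ=\Rd\times\Hx$ and denote its transition operator by $\Phi(t,s)$. We set $\iota\xi=(\xi,0)$ and identify $g\in\Hx$ with $(0,g)$. Three elementary facts are used throughout.

First, $\frac{d}{dt}\|z\|^2=-\xi^TQ_0\xi$. Therefore
\begin{equation}
\label{eq:energy}
\|\Phi(T,s)\|\le1,\qquad \int_s^T|\xi|^2dt\le C\|z(s)\|^2\qquad(s\le T).
\end{equation}
Since $\dot\xi$ is bounded, it follows that $\xi(t)\to0$.

Second, let $(\eta(t),h(t))=\Phi(T,t)^*w$ be an \emph{adjoint solution}. In the reversed time $T-t$ it solves \eqref{eq:sys} with the reversed regressor and with $(A_0^T,-b)$ in place of $(A_0,b)$. Every estimate for \eqref{eq:sys} thus has an adjoint version.

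Third, if the trajectory stays in $\Omega$, then $\prj^\perp g$ is constant and $(\xi,\prj g)$ is again a solution. In particular $\lim_{t\to\infty}\|\prj g(t)\|$ exists. The question is whether this limit is zero. For $\hat f(0)=0$, that means $\hat f(t)\to\prj f$ in norm.

\subsection{Excitation Conditions and Recurrent Trajectories}
\label{sec:classes}
The weaker of the two partial PE conditions in \cite{source} asks for $\Delta,c_*>0$ such that
\begin{equation}
\label{eq:pe}
\int_t^{t+\Delta}g(x(s))^2ds\ge c_*\|\prj g\|^2
\end{equation}
for all large $t$ and all $g\in\Hx$. Summing over an orthonormal family in $\Ho$ and using Bessel's inequality gives $c_*\dim\Ho\le\Delta\bar k^2$; compare \cite[Remark 4.2]{brivadis}. For a strictly positive definite kernel, $\Omega$ must then be finite. We replace \eqref{eq:pe} by assumptions on the type of motion.

\begin{definition}
A trajectory is \emph{$C^r$ quasi-periodic with $m$ frequencies} if $x(t)=\chi(\omega t)$ for some $\omega\in\RR^m$ and some $C^r$ map $\chi:\TT^m\to X$. The vector $\omega$ is \emph{Diophantine with exponent $\tau$} if $|n\cdot\omega|\ge c|n|^{-\tau}$ for all nonzero $n\in\ZZ^m$.
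\end{definition}

The map $\chi$ need not be injective, and any initial phase can be absorbed into it.

\begin{definition}
A trajectory is \emph{almost periodic} if it is a uniform limit on $\RR$ of finite sums of sinusoids.
\end{definition}

Quasi-periodic trajectories and uniform limits of continuous periodic trajectories are almost periodic. The positive limit set of an almost periodic trajectory is the closure of $\{x(t):t\ge0\}$.

\section{Convergence of the RKHS Embedding Method}
\label{sec:conv}
\begin{theorem}
\label{th:main}
Let $r$ be a positive integer and let the kernel be of class $C^r$. Let $x(t)=\chi(\omega t)$ be $C^r$ quasi-periodic with $m$ frequencies, with positive limit set $\Omega$. Assume one of the following:
\begin{enumerate}
\item[(a)] $r\ge r_m:=(2m+1)(7m+3)^m+1$, and $\omega$ is arbitrary;
\item[(b)] $\omega$ is Diophantine with exponent $\tau\ge1$, and $r>m(\tau+2)/2$;
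\item[(c)] $m\le2$, and $\omega$ is arbitrary.
\end{enumerate}
Then every solution of \eqref{eq:err} satisfies
\[
\lim_{t\to\infty}|\tilde x(t)|=0,\qquad\lim_{t\to\infty}\|\prj\tilde f(t)\|=0.
\]
In cases (a) and (b) there are $C,\sigma>0$ such that every solution satisfies
\begin{equation}
\label{eq:rate}
|\tilde x(t)|\le C(1+t)^{-\sigma}\big(|\tilde x(0)|+\|\tilde f(0)\|\big).
\end{equation}
In these two cases $\|\tilde f(t)\|=O(t^{-\sigma/2})$ whenever $\tilde f(0)$ is a finite combination of functions $\knl_{x(s)}$, $s\ge0$. In case (a) one can take $\sigma=1/(2r_m)$, and $C$ depends on $\omega$ only through an upper bound for $|\omega|$.
\end{theorem}

The proof reduces the theorem to the decay of the finite-rank operator $\Phi(T,s)\iota$. This operator is small on average over the phase. To pass from the average to a given phase, we show that after a truncation its dependence on the phase is Lipschitz, with a constant that does not grow with $T$. A choice of scale then removes the small divisors.

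\subsection{Reduction to the Response to a State Error}
\begin{lemma}
\label{lem:pert}
Let $\Phi,\Phi'$ belong to the regressors $k,k'$. Put $(\xi,g)(t)=\Phi(t,s)z$ and $(\eta,h)(t)=\Phi'(T,t)^*w$. Then
\begin{equation}
\label{eq:duhamel}
\dotp{(\Phi'(T,s)-\Phi(T,s))z,w}=\int_s^T\Big(b^T\eta\,\dotp{k'-k,g}-b^T\xi\,\dotp{k'-k,h}\Big)dt.
\end{equation}
Consequently $\|\Phi'(T,s)-\Phi(T,s)\|\le C\|k'-k\|_{L^2(s,T)}$, where $C$ depends only on $A_0$ and $b$.
\end{lemma}
\begin{proof}
The identity is the variation of constants formula. The bound follows from the Cauchy-Schwarz inequality, \eqref{eq:energy} and its adjoint version.
\end{proof}

\begin{lemma}
\label{lem:reduce}
Let $k(t)=\knl_{x(t)}$ for a continuous trajectory, and let $\Omega$ be the closure of $\{x(t):t\ge0\}$. Put $e_T(s)=\|\Phi(T,s)\iota\|$. For $0\le s_1<s_2\le\min(T,s_1+1)$,
\begin{equation}
\label{eq:reduce}
\Big\|\Phi(T,0)\int_{s_1}^{s_2}k(s)\,ds\Big\|\le C\Big(e_T(s_1)+e_T(s_2)+\int_0^{s_2}e_T(s)\,ds\Big).
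\end{equation}
If $e_T(s)\to0$ as $T\to\infty$ for almost every $s\ge0$, then every solution of \eqref{eq:sys} satisfies $\|\prj g(t)\|\to0$.
\end{lemma}
\begin{proof}
We use $\partial_s\Phi(T,s)=-\Phi(T,s)\calA(k(s))$. For fixed $h\in\Hx$ we have $\calA(k)h=\iota b\dotp{k,h}$, and so
\begin{equation}
\label{eq:shift}
\|\Phi(T,s)h-\Phi(T,0)h\|\le C\|h\|\int_0^se_T(s')\,ds'.
\end{equation}
Applying the same formula to $\iota b$ gives
\[
|b|^2\,\Phi(T,s)k(s)=\partial_s\Phi(T,s)\iota b+\Phi(T,s)\iota A_0b.
\]
We integrate over $[s_1,s_2]$ and use \eqref{eq:shift} with $h=k(s)$. This proves \eqref{eq:reduce}.

Now assume that $e_T\to0$ almost everywhere. The vectors $h\in\Hx$ with $\Phi(T,0)h\to0$ form a closed subspace. By \eqref{eq:reduce} and dominated convergence, it contains $\int_{s_1}^{s_2}k$ for almost all $s_1<s_2\le s_1+1$. Hence it contains every $k(s)$, and therefore $\Ho$. Given a solution, choose $s$ with $e_T(s)\to0$. Then
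\[
(\xi(T),\prj g(T))=\Phi(T,s)\iota\xi(s)+\Phi(T,s)\prj g(s).
\]
The first term tends to zero by the choice of $s$, and the second by \eqref{eq:shift}.
\end{proof}

\subsection{An Estimate on Average over the Phase}
For a continuous map $p:\TT^m\to\Hx$ and $\omega\in\RR^m$, let $\Phi_\varphi$ belong to the regressor $p(\varphi+\omega t)$. Define
\[
\beta_T(\varphi)=\beta_T(\varphi;p,\omega)=\|\Phi_\varphi(T,0)\iota\|.
\]
By \eqref{eq:energy}, $\beta_T(\varphi)$ is at most one and is nonincreasing in $T$.

\begin{lemma}
\label{lem:avg}
Let $G$ be a closed subgroup of $\TT^m$ that contains $\omega t$ for all $t$, and let $\EE$ be the normalized Haar average over a coset of $G$. For every finite-dimensional subspace $F\subseteq\Hx$,
\[
\EE\,\beta_T^2\le C\Big(\frac{1+\dim F}{T}+\EE\,\dist(p,F)^2\Big),
\]
where $C$ depends only on $A_0$ and $b$.
\end{lemma}
\begin{proof}
Fix $\varphi$ and write $k(s)=p(\varphi+\omega s)$. Choose an orthonormal basis $\{w_i\}$ of $\calZ$ that begins with a basis of $\Rd\times F$. Let $\eta_i(s)=\iota^*\Phi_\varphi(T,s)^*w_i$. Then
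\[
\beta_T(\varphi+\omega s)^2\le\beta_{T-s}(\varphi+\omega s)^2=\|\Phi_\varphi(T,s)\iota\|^2\le\sum_i|\eta_i(s)|^2 .
\]
For the first $d+\dim F$ indices we use $\int_0^T|\eta_i|^2\le C$. Each remaining $w_i$ lies in $\Hx\ominus F$. In reversed time, $\Phi_\varphi(T,s)^*w_i-w_i$ starts from zero and solves the adjoint system with the forcing $-\iota b\dotp{k,w_i}$. Its energy identity gives
\[
0\le-\int_0^T\eta_i^TQ_0\eta_i\,ds-2\int_0^Tb^T\eta_i\,\dotp{k,w_i}\,ds.
\]
Hence $\int_0^T|\eta_i|^2\le C\int_0^T\dotp{k,w_i}^2$. Summing over $i$, we obtain
\[
\int_0^T\beta_T(\varphi+\omega s)^2ds\le C\Big(1+\dim F+\int_0^T\dist(p(\varphi+\omega s),F)^2ds\Big).
\]
The claim follows because $\EE$ is invariant under translation by $\omega s$.
\end{proof}

An average does not exclude exceptional phases, and Theorem~\ref{th:rough} shows that they can occur. Smoothness is used to rule them out.

\subsection{From the Average to Every Phase}
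\begin{lemma}
\label{lem:key}
Let $N\ge1$ be an integer and let $L\ge N$. Let $q:\TT^m\to\Hx$ be a trigonometric polynomial with frequencies in $\BB_N$, and let $V\subseteq\RR^m$ be spanned by vectors of $\BB_{2N}$. Suppose that
\[
\omega\perp V,\qquad |n\cdot\omega|\ge1/L\quad\text{for all }n\in\BB_{2N}\setminus V.
\]
Then for all $\varphi_0\in\TT^m$ and $T>0$,
\[
\beta_T(\varphi_0;q,\omega)^{m+2}\le C\,N^{2m}L^m/T.
\]
The constant depends only on $m$, $A_0$, $b$ and upper bounds for $|\omega|$ and $\|q\|_{C^1}$.
\end{lemma}
\begin{proof}
Since $\beta_T\le1$, we may assume $T\ge6L$. Divide $[0,T]$ into intervals $I$ with $6L\le|I|\le12L$. Fix a phase $\varphi$ and a vector $v\in V^\perp$ with $|v|\le1$. Put $k(t)=q(\varphi+\omega t)$ and $k_v(t)=(\partial_vq)(\varphi+\omega t)$.

\emph{Step 1: exponential sums.} We use the following inequality \cite[Corollary 2]{mv}. If the real numbers $\lambda_j$ are $1/L$-separated, then for every interval $J$,
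\begin{equation}
\label{eq:mv}
\Big|\int_J\Big|\sum_ja_je^{2\pi i\lambda_jt}\Big|^2dt-|J|\sum_j|a_j|^2\Big|\le L\sum_j|a_j|^2 .
\end{equation}
For fixed $g_0\in\Hx$ let $y=\dotp{k,g_0}$ and $y_v=\dotp{k_v,g_0}$. Group the vectors $n\in\BB_N$ into classes modulo $V$. Both $n\cdot\omega$ and $n\cdot v$ are constant on each class, and the values of $n\cdot\omega$ on different classes are $1/L$-separated. Thus $y$ is a sum as in \eqref{eq:mv}. The functions $\dot y$ and $y_v$ arise from it by multiplying the coefficients by $2\pi i\,n\cdot\omega$ and $2\pi i\,n\cdot v$, which are $O(N)$. If $I'$ is the middle third of $I$, it follows that
\begin{equation}
\label{eq:bern}
\|\dot y\|_{L^2(I)}+\|y_v\|_{L^2(I)}\le CN\|y\|_{L^2(I)},\qquad\|y\|_{L^2(I)}\le C\|y\|_{L^2(I')}.
\end{equation}

\emph{Step 2: the state error controls $\dotp{k_v,g}$.} Let $(\xi,g)$ solve \eqref{eq:sys}, and let $g_0$ be the value of $g$ at the left end of $I$. The second equation in \eqref{eq:sys} gives
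\begin{equation}
\label{eq:freeze}
\sup_I\|g-g_0\|\le CL^{1/2}\|\xi\|_{L^2(I)}.
\end{equation}
The first equation gives
\[
|b|^2y=b^T\dot\xi-b^TA_0\xi+|b|^2\dotp{k,g_0-g}.
\]
Let $0\le\zeta\le1$ vanish at the ends of $I$, equal one on $I'$ and satisfy $|\dot\zeta|\le1$. We multiply the last equation by $\zeta y$, integrate over $I$, and integrate the term with $\dot\xi$ by parts. By \eqref{eq:bern} and \eqref{eq:freeze},
\[
\|y\|_{L^2(I)}^2\le C\int_I\zeta y^2dt\le C(N+L)\|\xi\|_{L^2(I)}\|y\|_{L^2(I)}.
\]
So $\|y\|_{L^2(I)}\le CL\|\xi\|_{L^2(I)}$. Using \eqref{eq:bern} and \eqref{eq:freeze} once more, we get $\|\dotp{k_v,g}\|_{L^2(I)}\le CNL\|\xi\|_{L^2(I)}$. We sum the squares over all $I$ and apply \eqref{eq:energy}:
\[
\|\dotp{k_v,g}\|_{L^2(0,T)}\le CNL\,\|(\xi(0),g(0))\|.
\]
The hypotheses are unchanged when $\omega$ is replaced by $-\omega$, so the same bound holds for adjoint solutions. Differentiating \eqref{eq:duhamel} with respect to the phase replaces $k'-k$ by $k_v$. We conclude that
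\begin{equation}
\label{eq:lip}
\|\partial_v\Phi_\varphi(T,0)\|\le CNL .
\end{equation}

\emph{Step 3: comparison with the average.} Let $n_1,\dots,n_j\in\BB_{2N}$ be a basis of $V$, and let $G$ be the image of $V^\perp$ in $\TT^m$. This subtorus is the identity component of the kernel of the homomorphism $\varphi\mapsto(n_i\cdot\varphi)_i$ from $\TT^m$ onto $\TT^j$. By the coarea formula, that kernel has $(m-j)$-dimensional volume $|n_1\wedge\dots\wedge n_j|\le CN^j$. For $\rho\le1/(4N)$, the ball of radius $\rho$ in $V^\perp$ injects into $G$. Its normalized Haar measure is therefore at least $c\rho^{m-j}N^{-j}\ge c\rho^m$.

Put $\beta=\beta_T(\varphi_0)$ and $\rho=\beta/(C_1NL)$, with a large constant $C_1\ge4$. By \eqref{eq:lip}, $\beta_T\ge\beta/2$ on the translate of this ball by $\varphi_0$. We apply Lemma~\ref{lem:avg} on $\varphi_0+G$, taking for $F$ the span of the values of $q$. Its dimension is at most $(2N+1)^m$, and so
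\[
c\Big(\frac{\beta}{NL}\Big)^m\beta^2\le\EE\,\beta_T^2\le\frac{CN^m}{T}.\qedhere
\]
\end{proof}

The next lemma finds a scale at which each divisor is either not very small or small enough to be treated as zero. Separating resonances in this way is familiar from Hamiltonian perturbation theory \cite{nekh}.

\begin{lemma}
\label{lem:gap}
Let $\kappa=7m+3$. There is $N_0=N_0(m)$ with the following property. For every $\omega\in\RR^m$ and every integer $N\ge N_0$, there are a number $L\in[N,N^{\kappa^m}]$, a subspace $V$ spanned by vectors of $\BB_{2N}$, and a vector $\omega'\perp V$ such that
\[
|\omega'|\le|\omega|,\qquad|\omega-\omega'|\le CL^{-6m-4},\qquad|n\cdot\omega'|\ge\frac1{2L}\quad(n\in\BB_{2N}\setminus V).
\]
The constant $C$ depends only on $m$.
\end{lemma}
\begin{proof}
For $0\le i\le m+1$ put $L_i=N^{\kappa^i}$, and let $V_i$ be the span of the $n\in\BB_{2N}$ with $|n\cdot\omega|\le1/L_i$. These $m+2$ subspaces of $\RR^m$ are nested, so $V_i=V_{i+1}$ for some $i\le m$. Take $L=L_i$ and $V=V_i$, and let $\omega'$ be the orthogonal projection of $\omega$ onto $V^\perp$.

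If $V=\{0\}$, there is nothing more to prove. Otherwise $V$ has a basis of vectors $n\in\BB_{2N}$ with $|n\cdot\omega|\le L^{-\kappa}$. The matrix with these rows has singular values at most $CN$, and their product is at least one because the Gram determinant is a positive integer. Its smallest singular value is thus at least $cN^{1-m}$. Hence
\[
|\omega-\omega'|\le CN^{m-1}L^{-\kappa}\le CL^{-6m-4}.
\]
For $n\in\BB_{2N}\setminus V$ we have $|n\cdot\omega|>1/L$. Therefore $|n\cdot\omega'|\ge1/L-CL^{-6m-3}\ge1/(2L)$ when $N$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
The map $p(\varphi)=\knl_{\chi(\varphi)}$ is $C^r$. In the notation of Lemma~\ref{lem:reduce}, $e_T(s)=\beta_{T-s}(\omega s)$. A smooth cutoff of the Fourier series of $p$ gives trigonometric polynomials $p_N$, with frequencies in $\BB_N$, such that $\sup\|p-p_N\|\le CN^{-r}$ and $\|p_N\|_{C^1}\le C$. By Lemma~\ref{lem:pert}, for any $\omega'$,
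\begin{equation}
\label{eq:compare}
\beta_T(\varphi;p,\omega)\le\beta_T(\varphi;p_N,\omega')+CT^{1/2}N^{-r}+CT^{3/2}|\omega-\omega'|.
\end{equation}

\emph{Case (a).} For $N\ge N_0$ take $L,V,\omega'$ from Lemma~\ref{lem:gap}, and put $T=L^{4m+2}$. We apply Lemma~\ref{lem:key} with $2L$ in place of $L$. The three terms on the right of \eqref{eq:compare} are at most
\[
C(L^{3m}/T)^{1/(m+2)}=C/L,\qquad CN^{(2m+1)\kappa^m-r}\le C/N,\qquad CL^{6m+3}L^{-6m-4}=C/L.
\]
Thus $\beta_T\le C/N$. Since $T\le N^{2r_m}$, monotonicity gives $\beta_t\le C/N$ for all $t\ge N^{2r_m}$. This holds for every $N\ge N_0$, and so
\begin{equation}
\label{eq:beta}
\sup_\varphi\beta_t(\varphi;p,\omega)\le C(1+t)^{-\sigma}
\end{equation}
with $\sigma=1/(2r_m)$. Only an upper bound for $|\omega|$ has entered the constant.

\emph{Case (b).} Take $\omega'=\omega$, $V=\{0\}$ and $L=CN^\tau$. Lemma~\ref{lem:key} and \eqref{eq:compare} give
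\[
\beta_T\le C\big(N^{m(\tau+2)}/T\big)^{1/(m+2)}+CT^{1/2}N^{-r}.
\]
Choose $N=\lceil T^\theta\rceil$ with $1/(2r)<\theta<1/(m(\tau+2))$. Then \eqref{eq:beta} holds for some $\sigma>0$.

In both cases Lemma~\ref{lem:reduce} yields norm convergence. The bound \eqref{eq:beta} also holds for the data $(A_0^T,-b,-\omega)$. For these data it says that $\|\iota^*\Phi(t,0)\|=\|\Phi(t,0)^*\iota\|\le C(1+t)^{-\sigma}$, which is \eqref{eq:rate}. Finally, $k$ is Lipschitz. For fixed $s$ and large $T$, we divide \eqref{eq:reduce} on $[s,s+\delta]$ by $\delta\le1$ and obtain
\[
\|\Phi(T,0)k(s)\|\le C\delta+C_s\,\delta^{-1}T^{-\sigma}.
\]
The choice $\delta=T^{-\sigma/2}$, together with \eqref{eq:beta} for the initial state error, gives the rate for finite combinations.

\emph{Case (c).} We may assume $m=2$, by adding a dummy angle. We may also assume $\omega\ne0$, since a constant trajectory can be represented by a constant $\chi$. We apply Lemma~\ref{lem:avg} with $G=\TT^2$ and with $F$ spanned by the real and imaginary parts of the Fourier coefficients $\hat p_n$, $n\in\BB_N$. Since $\sum|n|^2\|\hat p_n\|^2<\infty$, we have $\EE\dist(p,F)^2=o(N^{-2})$. Taking $N=\lceil\delta T^{1/4}\rceil$ shows that $\limsup T^{1/2}\,\EE\beta_T^2\le C\delta^2$ for each $\delta>0$. Therefore
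\begin{equation}
\label{eq:littleo}
\EE\,\beta_T^2=o(T^{-1/2}).
\end{equation}
By Lemma~\ref{lem:pert}, $\beta_T$ is Lipschitz on $\TT^2$ with constant $CT^{1/2}$. Fix $S,\delta>0$. The strip of width $\delta T^{-1/2}$ around the segment $\{\omega s:0\le s\le S\}$ covers $\TT^2$ with a multiplicity that is bounded as $T\to\infty$. Averaging across the strip gives
\[
\int_0^S\beta_T(\omega s)^2ds\le C_S\,\delta^{-1}T^{1/2}\,\EE\,\beta_T^2+CS\delta^2 .
\]
Let $T\to\infty$, using \eqref{eq:littleo}, and then let $\delta\to0$. By monotonicity $\beta_T(\omega s)\to0$ for almost every $s\ge0$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

Square integrable transients do not affect norm convergence.

\begin{corollary}
\label{cor:trans}
Let the kernel, $\chi$, $\omega$ and $\Omega$ be as in Theorem~\ref{th:main}. Suppose that \eqref{eq:err} is driven by a bounded continuous trajectory $x$ with $\int_0^\infty|x(t)-\chi(\omega t)|^2dt<\infty$. Then $\hat f(t)$ converges in $\Hx$ to a function that equals $f$ on $\Omega$.
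\end{corollary}
\begin{proof}
Let $z=(\xi,g)$ be a solution, and let $\Phi$ belong to $\chi(\omega t)$. The map $y\mapsto\knl_y$ is Lipschitz on bounded sets. Lemma~\ref{lem:pert} therefore gives $\sup_{T\ge s}\|z(T)-\Phi(T,s)z(s)\|\to0$ as $s\to\infty$. For fixed $s$, Theorem~\ref{th:main} gives $\Phi(T,s)z(s)\to\prj^\perp g(s)\in\calV_\Omega$. Hence $z(T)$ is Cauchy and its limit lies in $\calV_\Omega$.
\end{proof}

\section{Failure of Norm Convergence}
\label{sec:fail}
Along an almost periodic trajectory with positive limit set $\Omega$, each single function $g$ satisfies \eqref{eq:pe} with its own constants $\Delta$ and $c_*$. Indeed, if $\prj g\ne0$, then $g\circ x$ is a nonzero almost periodic function, and its mean square is positive and is attained uniformly in time. In finite dimensions this implies PE. The next theorem shows that in an RKHS it does not even imply norm convergence.

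\begin{theorem}
\label{th:ap}
Let $d\ge3$, and let $\knl$ be a Sobolev-Mat\'ern kernel of order $\nu>1$. Let $\gamma:\RR/T_0\ZZ\to\Rd$ be a $C^\infty$ embedding. For every integer $l\ge0$ and every $\epsilon_0>0$ there is a $C^\infty$ trajectory $x$ with the following properties.
\begin{enumerate}
\item[(i)] $\|x-\gamma\|_{C^l(\RR)}<\epsilon_0$, and $x$ is a limit of periodic trajectories, uniformly on $\RR$ for each derivative. In particular, $x$ is almost periodic.
\item[(ii)] If $\Omega$ is the positive limit set of $x$, then $\lim_{t\to\infty}\|\prj\tilde f(t)\|>0$ for all initial errors outside a proper closed subspace of $\Rd\times\Hx$.
\end{enumerate}
\end{theorem}

If $\gamma$ is an orbit of the unforced plant, then $x$ is produced by the almost periodic input $u=\dot x-Ax-Bf(x)$, which can be made arbitrarily small.

\subsection{Steering the Error by Small Perturbations of an Orbit}
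We work under the hypotheses of Theorem~\ref{th:ap}. The \emph{phase} of a time $t$ is $t$ modulo $T_0$. Fix a tubular neighborhood of $\gamma$, made of disjoint normal discs. A curve $y$ is \emph{admissible} if $y(t)$ lies in the normal disc at $\gamma(t)$ for every $t$. Let $\Gamma$ be a compact set containing the range of $\gamma$. A nonempty open interval $J\subseteq(0,T_0)$ is \emph{free} for $\Gamma$ if the tube over $J$ meets $\Gamma$ only in $\gamma(J)$. For such $J$ define
\[
w(\phi,v)=\mathbf P_\Gamma^\perp\,\partial_v\knl_{\gamma(\phi)}\qquad(\phi\in J,\ v\perp\dot\gamma(\phi)),
\]
where $\partial_v$ differentiates the center of the kernel function. Let $E_\phi$ be the space of these vectors for fixed $\phi$, and let $W(\Gamma,J)$ be the closed span of all $E_\phi$. Note that
\begin{equation}
\label{eq:w}
\dotp{w(\phi,v),h}=\partial_vh(\gamma(\phi))\qquad(h\in\calV_\Gamma).
\end{equation}
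Smooth functions that vanish on $\gamma$ and have support in the tube over $J$ belong to $\calV_\Gamma$. Their normal derivatives at finitely many points of $\gamma(J)$ can be prescribed. Hence $\dim E_\phi=d-1\ge2$, and $W(\Gamma,J)$ is infinite dimensional. We write $\Pi_w$ for the orthogonal projection onto the hyperplane $w^\perp$.

The first lemma shows that the estimator can be made to carry out these projections.

\begin{lemma}
\label{lem:proj}
Let $y$ be a smooth admissible curve whose period $S$ is a multiple of $T_0$. Suppose that its range $\Gamma$ contains that of $\gamma$, that $J$ is free for $\Gamma$, and that $w=w(\phi,v)\ne0$ with $\phi\in J$. For all $\epsilon>0$ and $l\ge0$ there are a positive multiple $T$ of $S$ and a function $\delta\in C_c^\infty((0,T);\Rd)$ such that:
\begin{enumerate}
\item[(i)] $\delta(t)\perp\dot\gamma(t)$, $\|\delta\|_{C^l}<\epsilon$, and $\delta$ is supported at phases within $\epsilon$ of $\phi$;
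\item[(ii)] the transition operator of $y+\delta$ satisfies $\|\Phi(T,0)g-\Pi_wg\|\le\epsilon\|g\|$ for all $g\in\calV_\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\calV=\calV_\Gamma$ and $k(t)=\knl_{y(t)}$, and let $M$ be the transition operator of $k$ over $[0,S]$. The operator $M-I$ is compact, being the integral of a norm continuous family of finite-rank operators. A solution whose norm is constant over a period has $\xi=0$, so it is a constant element of $\calV$. Consequently $I+M$ is invertible and $\ker(I-M^2)=\calV$. A contraction and its adjoint have the same fixed vectors, so the range of $I-M^2$ is dense in $\calZ\ominus\calV$.

Call a function $a$ \emph{antiperiodic} if $a(t+S)=-a(t)$. Since $I+M$ is invertible, for each continuous antiperiodic scalar $a$ the equation
\[
\dot z=\calA(k)z+\iota b\,a
\]
has a unique antiperiodic solution $z[a]$, and $\sup\|z[a]\|\le C\|a\|_{L^1(0,S)}$. Let $\xi[a]$ be its first component.

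\emph{Step 1: the perturbation.} Extend $v$ to a smooth $T_0$-periodic normal field $v(t)$. On $[0,S]$ let $\zeta\ge0$ be a smooth pulse of integral one supported near $\phi$, and extend it antiperiodically. For $\varepsilon,\theta>0$ put
\[
j=\lceil\theta/\varepsilon^2\rceil,\qquad T=2jS,\qquad\delta(t)=\varepsilon\zeta(t)v(t)\quad(0\le t\le T),\qquad\ell(t)=\zeta(t)\,\partial_{v(t)}\knl_{y(t)}.
\]
The kernel is of class $C^1$, so $\knl_{y+\delta}=k+\varepsilon\ell+o(\varepsilon)$ uniformly in $t$ as $\varepsilon\to0$. By Lemma~\ref{lem:pert}, dropping the remainder changes $\Phi(T,0)$ by $o(\varepsilon)T^{1/2}=o(1)$. It thus suffices to study $M_\varepsilon^j$, where $M_\varepsilon$ is the transition operator of $k+\varepsilon\ell$ over $[0,2S]$. This operator is a power series in $\varepsilon$. Its constant term is $M^2$, and its other coefficients are compact.

\emph{Step 2: second order averaging.} For $g\in\calV$ put $Y_1g=z[\dotp{\ell,g}](0)$. The solution that starts from $g+\varepsilon Y_1g$ equals $g+\varepsilon z[\dotp{\ell,g}](t)+O(\varepsilon^2\|g\|)$ on $[0,2S]$. Hence, as operators from $\calV$ to $\calZ$,
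\[
M_\varepsilon(I+\varepsilon Y_1)=I+\varepsilon Y_1+\varepsilon^2R+O(\varepsilon^3)
\]
with $R$ compact. The $\calV$-component of a solution has derivative $-\varepsilon\,\mathbf P_\Gamma^\perp\ell\;b^T\xi$. So the $\calV$-component of $R$ is $-\calG$, where
\[
\calG g=\int_0^{2S}\mathbf P_\Gamma^\perp\ell(t)\;b^T\xi[\dotp{\ell,g}](t)\,dt .
\]
The compact operator $R+\calG$ maps into $\calZ\ominus\calV$. Given $\alpha>0$, there is therefore a finite-rank $Y_2$ with $\|R+\calG-(I-M^2)Y_2\|\le\alpha$. With $U_\varepsilon=I+\varepsilon Y_1+\varepsilon^2Y_2$ we find
\[
\|M_\varepsilon U_\varepsilon-U_\varepsilon(I-\varepsilon^2\calG)\|\le\alpha\varepsilon^2+O(\varepsilon^3).
\]
We telescope over $j$ steps and use $\|M_\varepsilon\|\le1$. This gives
\[
\limsup_{\varepsilon\to0}\big\|M_\varepsilon^j|_\calV-e^{-\theta\calG}\big\|\le\alpha\theta e^{\theta\|\calG\|}.
\]
Since $\alpha$ is arbitrary, $M_\varepsilon^j|_\calV\to e^{-\theta\calG}$ in operator norm.

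\emph{Step 3: narrow pulses.} As the pulse shrinks to $\phi$, we have $\mathbf P_\Gamma^\perp\ell-\zeta w\to0$ in $L^1(0,2S)$. Thus $\|\calG-c_\zeta\,w\dotp{w,\cdot}\|\to0$, where
\[
c_\zeta=\int_0^{2S}\zeta\,b^T\xi[\zeta]\,dt=\frac12\int_0^{2S}\xi[\zeta]^TQ_0\,\xi[\zeta]\,dt.
\]
The second equality is the energy identity over one period of $z[\zeta]$. The solutions $z[\zeta]$ are uniformly bounded. Hence $\xi[\zeta]$ changes by $b+o(1)$ across the pulse and is uniformly Lipschitz between pulses. It follows that $c\le c_\zeta\le C$ for all narrow pulses. Therefore $\exp(-\theta c_\zeta w\dotp{w,\cdot})\to\Pi_w$ as $\theta\to\infty$, uniformly in $\zeta$. The lemma follows on choosing first $\theta$ large, then the pulse narrow, and finally $\varepsilon$ small.
\end{proof}

Products of these projections can move a vector with almost no loss of length.

\begin{lemma}
\label{lem:steer}
Let $J$ be free for $\Gamma$, and let $g,g'$ be unit vectors in $W=W(\Gamma,J)$. For every $\epsilon>0$ there is a finite product $\Pi$ of projections $\Pi_{w(\phi,v)}$, with $\phi\in J$ and $v\neq0$, such that $\|\Pi g-g'\|<\epsilon$.
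\end{lemma}
\begin{proof}
Write $h\leadsto h'$ if $h'$ is a limit of such products applied to $h$. This relation is transitive, because the products are contractions. For a unit vector $e$ let $\rho_eh=h-2\dotp{h,e}e$. Let $\calR$ be the set of unit vectors $e\in W$ such that $h\leadsto\rho_eh$ for every $h\in W$. The set $\calR$ is closed. If $e,e'\in\calR$, then $\rho_ee'\in\calR$, since the associated reflection is $\rho_e\rho_{e'}\rho_e$.

Every unit vector $e\in E_\phi$ lies in $\calR$. To see this, write $h=h_0+h_1$ with $h_1\in E_\phi$ and $h_0\perp E_\phi$. Choose a two-dimensional subspace of $E_\phi$ that contains $h_1$ and $\rho_eh_1$. Projections $\Pi_w$ with $w$ in this plane fix $h_0$, and they act on the plane as projections onto arbitrary lines. With $j$ of them we turn $h_1$ into the direction of $\rho_eh_1$ in equal steps. Its length is multiplied by at least $\cos^j(\pi/j)$, which tends to one.

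Call a finite-dimensional subspace $F$ \emph{good} if $\dim F\ge2$ and its unit sphere lies in $\calR$. Let $F$ be good, and let $e\in\calR\setminus F$ not be orthogonal to $F$. The level sets of $\dotp{e,\cdot}$ are nowhere dense in the unit sphere of $F$. So for a dense set of unit vectors $e'\in F$, the angle between $e$ and $e'$ is an irrational multiple of $\pi$. For such $e'$ the vectors $(\rho_e\rho_{e'})^je\in\calR$ are dense in the unit circle of $\operatorname{span}\{e,e'\}$. The union of these circles is dense in the unit sphere of $F+\RR e$. Hence $F+\RR e$ is good.

The nonzero vectors $w(\phi,v)$ form a path connected set. Any two of them are thus joined by a finite chain in which neighbors are not orthogonal. Starting from the good subspace $E_\phi$, we see that any finite set of these vectors lies in a good subspace. So $\calR$ is the whole unit sphere of $W$. If $g\ne g'$, take $e=(g-g')/\|g-g'\|$. Then $g\leadsto\rho_eg=g'$.
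\end{proof}

An almost periodic trajectory has to repeat its earlier perturbations. The last lemma provides an error that these repetitions will hardly affect.

\begin{lemma}
\label{lem:hide}
Let $\Gamma\subseteq\Gamma'$ and $J'\subseteq J$, where $J$ is free for $\Gamma$ and $J'$ is free for $\Gamma'$. For every $g\in\Hx$ and $\epsilon>0$ there are unit vectors $g'\in W(\Gamma,J)$ and $g''\in W(\Gamma',J')$ with $\|g'-g''\|<\epsilon$ and $|\dotp{g,g''}|<\epsilon$.
\end{lemma}
\begin{proof}
Choose an open interval $J''$ with closure in $J'$, and an orthonormal sequence $h_j$ in $W(\Gamma,J'')$. Let $\psi\in C_c^\infty(\Rd)$ have support in the tube over $J'$ and equal one near $\gamma(\overline{J''})$. Put $D=I-M_\psi$. The function $D^2h_j$ lies in $\calV_\Gamma$ and vanishes near $\gamma(J'')$. By \eqref{eq:w} it is orthogonal to $h_j$. Hence
\[
\|Dh_j\|^2=\dotp{(D^*-D)Dh_j,h_j}\to0,
\]
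by \eqref{eq:comm} and the weak convergence of $h_j$ to zero.

The function $\psi h_j=h_j-Dh_j$ vanishes on $\Gamma'$, because $J'$ is free for $\Gamma'$. Therefore $\|h_j-\mathbf P_{\Gamma'}^\perp h_j\|\to0$. Moreover $\mathbf P_{\Gamma'}^\perp h_j\in W(\Gamma',J')$, since $\mathbf P_{\Gamma'}^\perp\mathbf P_\Gamma^\perp=\mathbf P_{\Gamma'}^\perp$. For large $j$ we take $g'=h_j$, and for $g''$ the normalization of $\mathbf P_{\Gamma'}^\perp h_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ap}}
\begin{proof}
We may assume that $\epsilon_0$ is less than the radius of the tube. We construct times $T_0<T_1<\cdots$, each a multiple of the preceding one, and a trajectory
\[
x=\gamma+\sum_{n\ge1}\delta_n,\qquad\delta_n(t)\perp\dot\gamma(t),\qquad\|\delta_n\|_{C^{l+n}}<2^{-n}\epsilon_0.
\]
The function $\delta_n$ will have period $T_{n+1}$, and within $[0,T_{n+1}]$ it will be supported in $(T_{n-1},T_n)$. These requirements give (i).

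Put $y_n=\gamma+\sum_{1\le j\le n-2}\delta_j$, and let $\Gamma_n$ be its range. The curve $y_n$ is admissible and has period $T_{n-1}$. By the support conditions,
\[
x=y_n+\delta_n\quad\text{on }[T_{n-1},T_n].
\]
Also $y_{n+1}=x$ on $[0,T_{n-1}]$ and $y_{n+1}=y_n$ on $[T_{n-1},T_n]$. Hence
\[
\Gamma_{n+1}=\Gamma_n\cup x([0,T_{n-1}]).
\]
In particular, $y_n$, $\Gamma_n$ and $\Gamma_{n+1}$ are determined before $T_n$ and $\delta_n$ are chosen.

At the start of stage $n$ we are given intervals $J_{n+1}\subseteq J_n$ and a unit vector $g_n\in W(\Gamma_n,J_n)$. For $i=n,n+1$, the interval $J_i$ avoids all phases in the supports of the $\delta_j$ with $j\le i-2$, so that it is free for $\Gamma_i$. For $n=1$ we take $J_1=J_2=(0,T_0)$ and any unit vector $g_1\in W(\Gamma_1,J_1)$.

Lemma~\ref{lem:hide} gives unit vectors $g'\in W(\Gamma_n,J_n)$ and $g_{n+1}\in W(\Gamma_{n+1},J_{n+1})$, as close to each other as we wish, with $\|g_{n+1}-g_n\|\ge1$. Lemma~\ref{lem:steer} gives a finite product of projections that takes $g_n$ as close to $g'$ as we wish. We realize its factors one after another by Lemma~\ref{lem:proj}, applied to $y_n$ and starting at time $T_{n-1}$. This defines $T_n$, and $\delta_n$ on $[T_{n-1},T_n]$. All operators involved are contractions, so the errors add. We can thus arrange the required bound on $\delta_n$ together with
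\begin{equation}
\label{eq:stage}
\|\Phi(T_n,T_{n-1})g_n-g_{n+1}\|\le2^{-n-3},
\end{equation}
where $\Phi$ belongs to $x$. The function $\delta_n$ is supported arbitrarily near finitely many phases. We can therefore also arrange that it avoids an interval $J_{n+2}\subseteq J_{n+1}$. This completes stage $n$.

Let $z=(\xi,g)$ be the solution with $z(0)=g_1$. It is constant on $[0,T_0]$, because $g_1$ vanishes on $\gamma$. By \eqref{eq:stage}, $\|z(T_{n-1})-g_n\|\le1/8$ for all $n$. Hence $\|g(T_n)-g(T_{n-1})\|\ge3/4$ for all $n$. Since $\prj^\perp g$ is constant, $\prj g(t)$ does not tend to zero. The initial errors for which it does tend to zero form a closed subspace by \eqref{eq:energy}. We have shown that this subspace is proper, which proves (ii).
\end{proof}

\subsection{A Lower Bound on the Smoothness of the Kernel}
Theorem~\ref{th:ap} uses infinitely many frequencies. With finitely many, the error can escape in a similar way if the kernel is rough.

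\begin{theorem}
\label{th:rough}
Let $m\ge2$ and let $\chi:\TT^m\to\Rd$ be a $C^\infty$ embedding. Let $\omega=(1,\alpha)$, where $\alpha\in\RR^{m-1}$ is badly approximable, that is, $\dist(j\alpha,\ZZ^{m-1})\ge c_0j^{-1/(m-1)}$ for some $c_0>0$ and all $j\ge1$. There is a bounded kernel, of class $C^r$ for every $r<(m-1)/2$, for which some solution of \eqref{eq:err} along $x(t)=\chi(\omega t)$ satisfies $\lim_{t\to\infty}\|\prj\tilde f(t)\|>0$. Here $\Omega$ is the positive limit set of $x$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
These vectors $\omega$ are Diophantine with exponent $m-1$, by Khintchine's transference principle \cite{cassels}. For them, Theorem~\ref{th:main}(b) applies when $r>m(m+1)/2$. For two frequencies, Theorems~\ref{th:main}(c) and~\ref{th:rough} place the critical smoothness between $1/2$ and $1$. The kernel in Theorem~\ref{th:rough} is built for the trajectory and is not claimed to be radial.
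\end{remark}

\section{Choice of Kernel and Adaptive Control}
\label{sec:appl}
\subsection{Choice of Kernel}
The Gaussian kernel gives norm convergence on every $C^\infty$ quasi-periodic trajectory. A Sobolev-Mat\'ern kernel does so for $m$ frequencies if $\nu>r_m$, and for one or two frequencies if $\nu>1$. The last case includes the kernel with $\nu=3/2$ and the closed orbit of the oscillator simulated in \cite{source}, once that equation is written with a Hurwitz matrix $A$ and the nonlinearity is cut off smoothly away from the orbit. With $\hat f(0)=0$, the estimate then converges in norm to the minimum norm extension of $f$ from the orbit. Corollary~\ref{cor:trans} adds all trajectories that approach such a motion exponentially with an asymptotic phase, for instance those in the basin of a hyperbolic attracting limit cycle.

\subsection{Model Reference Adaptive Control}
Consider the plant, reference model, control law and adaptive law
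\[
\dot x=Ax+B(f(x)+v),\qquad\dot x_r=Ax_r+B\varrho(t),\qquad v=\varrho(t)-\hat f(t,x),\qquad\dot{\hat f}=\mu\,\knl_xB^TP(x-x_r),
\]
with the command $\varrho(t)=\sum_{j=1}^ma_j\cos2\pi(\omega_jt+\theta_j)$. The steady state of the reference model is $\chi(\omega t)$, where
\[
\chi(\varphi)=\operatorname{Re}\sum_{j=1}^mc_je^{2\pi i\varphi_j},\qquad c_j=a_je^{2\pi i\theta_j}(2\pi i\omega_jI-A)^{-1}B.
\]
Let $\Omega$ be the closure of this steady state motion.

\begin{corollary}
\label{cor:mrac}
Let $f\in\Hx$, and let the kernel be of class $C^{r_m}$, or of class $C^1$ if $m\le2$. For all initial conditions, $\hat f(t)$ converges in $\Hx$ to a function that equals $f$ on $\Omega$.

Suppose in addition that the kernel is Gaussian, $(A,B)$ is controllable, $m=d$, all $a_j\ne0$, and the $\omega_j$ are rationally independent. Then $\|\hat f(t)-f\|\to0$. In particular $\hat f(t)\to f$ uniformly on $\Rd$.
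\end{corollary}
\begin{proof}
The closed loop is locally Lipschitz on $\Rd\times\Hx$, and $(x-x_r,f-\hat f)$ satisfies \eqref{eq:err}. By \eqref{eq:energy} the solution exists for all time, and $x-x_r$ is bounded and square integrable. The difference $x_r-\chi(\omega t)$ decays exponentially. Corollary~\ref{cor:trans} now gives the first claim.

For the second claim we note that $c_1,\dots,c_d$ are linearly independent over $\mathbb C$. Indeed, after clearing denominators, a nontrivial relation would give $q(A)B=0$ for a nonzero polynomial $q$ of degree less than $d$, contrary to controllability. Expanding $\det(c_1,\dots,c_d)$, we can choose the real or the imaginary part of each $c_j$ so as to obtain a basis of $\Rd$. Hence $D\chi$ is invertible at some point. The set $\Omega=\chi(\TT^d)$ thus has nonempty interior. Functions in the Gaussian RKHS are real analytic, so $\calV_\Omega=\{0\}$.
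\end{proof}

In contrast with the count in \cite{boyd}, the number of sinusoids used here is set by the order of the plant, although there are infinitely many unknown parameters.

\section{Conclusions}
For smooth kernels, the RKHS embedded estimator converges in norm over the whole positive limit set of every smooth quasi-periodic trajectory, with no excitation hypothesis and no condition on the frequencies. Recurrence alone is not the reason. For Sobolev-Mat\'ern kernels with $\nu>1$ in dimension at least three, an arbitrarily small almost periodic forcing of a smooth closed orbit can prevent norm convergence while exciting every individual function.

Several questions remain open. We have not optimized $r_m$ or $\sigma$, and the exact critical smoothness is unknown. We also do not know whether Theorem~\ref{th:ap} holds for the Gaussian kernel, or for trajectories of smooth unforced plants.

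\begin{thebibliography}{99}
\bibitem{bobade} P.~Bobade, S.~Majumdar, S.~Pereira, A.~J. Kurdila, and J.~B. Ferris, ``Adaptive estimation for nonlinear systems using reproducing kernel Hilbert spaces,'' \emph{Adv. Comput. Math.}, vol.~45, pp. 869--896, 2019.

\bibitem{source} J.~Guo, S.~T. Paruchuri, and A.~J. Kurdila, ``Partial persistence of excitation in RKHS embedded adaptive estimation,'' arXiv:2002.07963, 2020.

\bibitem{morgan} A.~P. Morgan and K.~S. Narendra, ``On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$,'' \emph{SIAM J. Control Optim.}, vol.~15, pp. 163--176, 1977.

\bibitem{boyd} S.~Boyd and S.~S. Sastry, ``Necessary and sufficient conditions for parameter convergence in adaptive control,'' \emph{Automatica}, vol.~22, pp. 629--639, 1986.

\bibitem{knw} A.~J. Kurdila, F.~J. Narcowich, and J.~D. Ward, ``Persistency of excitation in identification using radial basis function approximants,'' \emph{SIAM J. Control Optim.}, vol.~33, pp. 625--642, 1995.

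\bibitem{wang} C.~Wang and D.~J. Hill, ``Learning from neural control,'' \emph{IEEE Trans. Neural Netw.}, vol.~17, pp. 130--146, 2006.

\bibitem{baumeister} J.~Baumeister, W.~Scondo, M.~A. Demetriou, and I.~G. Rosen, ``On-line parameter estimation for infinite-dimensional dynamical systems,'' \emph{SIAM J. Control Optim.}, vol.~35, pp. 678--713, 1997.

\bibitem{kgp} A.~J. Kurdila, J.~Guo, S.~T. Paruchuri, and P.~Bobade, ``Persistence of excitation in reproducing kernel Hilbert spaces, positive limit sets, and smooth manifolds,'' arXiv:1909.12274, 2019.

\bibitem{pgk} S.~T. Paruchuri, J.~Guo, and A.~Kurdila, ``Sufficient conditions for parameter convergence over embedded manifolds using kernel techniques,'' arXiv:2009.02866, 2020.

\bibitem{approx} J.~Guo, S.~T. Paruchuri, and A.~J. Kurdila, ``Approximations of the reproducing kernel Hilbert space (RKHS) embedding method over manifolds,'' arXiv:2007.06163, 2020.

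\bibitem{brivadis} L.~Brivadis, A.~Chaillet, and J.~Auriol, ``Online estimation of Hilbert-Schmidt operators and application to kernel reconstruction of neural fields,'' arXiv:2205.03101, 2022.

\bibitem{boffi} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Nonparametric adaptive control and prediction: Theory and randomized algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{online} ``Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data,'' arXiv:2404.03211, 2024.

\bibitem{halperin} I.~Halperin, ``The product of projection operators,'' \emph{Acta Sci. Math. (Szeged)}, vol.~23, pp. 96--99, 1962.

\bibitem{km} S.~Kwapie\'n and J.~Mycielski, ``On the Kaczmarz algorithm of approximation in infinite-dimensional spaces,'' \emph{Studia Math.}, vol.~148, pp. 75--86, 2001; erratum, vol.~176, p.~93, 2006.

\bibitem{pasz} A.~Paszkiewicz, ``The Amemiya-Ando conjecture falls,'' arXiv:1203.3354, 2012.

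\bibitem{kopecka} E.~Kopeck\'a and V.~M\"uller, ``A product of three projections,'' \emph{Studia Math.}, vol.~223, pp. 175--186, 2014.

\bibitem{wendland} H.~Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\bibitem{taylor} M.~E. Taylor, \emph{Pseudodifferential Operators}. Princeton University Press, 1981.

\bibitem{aronszajn} N.~Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.}, vol.~68, pp. 337--404, 1950.

\bibitem{mv} H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, pp. 73--82, 1974.

\bibitem{nekh} N.~N. Nekhoroshev, ``An exponential estimate of the time of stability of nearly-integrable Hamiltonian systems,'' \emph{Russian Math. Surveys}, vol.~32, no.~6, pp. 1--65, 1977.

\bibitem{cassels} J.~W.~S. Cassels, \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.
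\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{th:rough}}
\begin{proof}
Let $\{e_n\}_{n\ge1}$ be the standard basis of $\ell^2$. We construct $p:\TT^m\to\ell^2$ and an exact solution of \eqref{eq:sys} with the regressor $p(\omega t)$. During stage $n$ the function error turns from the direction $e_n$ to the direction $e_{n+1}$.

\emph{Step 1: the active times.} For a large integer $K$ put
\[
T_n=K^n,\qquad\rho_n=\tfrac13c_0\,T_{n+2}^{-1/(m-1)},\qquad M_n=\lfloor T_{n+1}/(4n^2)\rfloor\qquad(n\ge1).
\]
The points $j\alpha\in\TT^{m-1}$ with $0\le j<T_{n+2}$ are $3\rho_n$-separated. We choose inductively sets $S_n$ of $M_n$ integers in $[T_n,T_{n+1})$ such that
\begin{equation}
\label{eq:avoid}
\dist(j\alpha,j'\alpha)>\rho_i\qquad(j\in S_n,\ j'\in S_i,\ i<n).
\end{equation}
To see that this is possible, note that for $i<n$ a ball of radius $\rho_i$ contains at most $CT_{n+1}/T_{i+2}$ of the points $j\alpha$ with $0\le j<T_{n+1}$, by their separation. So \eqref{eq:avoid} excludes at most $\sum_iCM_iT_{n+1}/T_{i+2}\le CT_{n+1}/K$ integers, with $C$ independent of $K$. For large $K$, at least $M_n$ integers remain.

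\emph{Step 2: the solution.} Fix a nonzero $\zeta\in C_c^\infty((0,1))$ and define
\[
\xi_0=\operatorname{adj}(\partial_tI-A_0)\,b\,\zeta,\qquad a_0=\det(\partial_tI-A_0)\,\zeta,\qquad w_0=b^T\xi_0.
\]
Then $\dot\xi_0=A_0\xi_0+ba_0$. We have $a_0\not\equiv0$, since a homogeneous linear ODE has no nonzero solution with compact support. Hence $2\int a_0w_0=\int\xi_0^TQ_0\xi_0>0$, and $w_0\not\equiv0$. Let $\xi_n,a_n,w_n$ be the sums of the translates of $\xi_0,a_0,w_0$ by the integers in $S_n$. With a small constant $c_1>0$, set
\[
\lambda_n=\frac{c_1}{n\sqrt{M_n}},\qquad\varepsilon_n=\frac{\pi}{2\lambda_nM_n\int w_0^2}.
\]
Let $R=1$ on $[0,T_1]$. On $[T_n,T_{n+1}]$ continue $R$ continuously, and define $\vartheta$, by
\[
\frac{d}{dt}R^2=-2\lambda_n^2a_nw_n,\qquad\dot\vartheta=\varepsilon_n\lambda_nw_n^2,\qquad\vartheta(T_n)=0.
\]
Then $\vartheta(T_{n+1})=\pi/2$. The total variation of $R^2$ is at most $C\sum\lambda_n^2M_n\le Cc_1^2$, so $1/2\le R\le2$ for small $c_1$. With $e(\vartheta)=\cos\vartheta\,e_n+\sin\vartheta\,e_{n+1}$, put
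\[
\xi=\lambda_n\xi_n,\qquad g=R\,e(\vartheta),\qquad k_n=\frac{\lambda_na_n}{R}\,e(\vartheta)-\varepsilon_nRw_n\,e'(\vartheta).
\]
We have $\dotp{k_n,g}=\lambda_na_n$ and $\dot g=-\lambda_nw_nk_n$. Thus \eqref{eq:sys} holds on $[T_n,T_{n+1}]$ with the regressor $k_n$. These pieces join continuously with each other and with $(\xi,g)=(0,e_1)$ on $[0,T_1]$. Extended by zero, $k_n$ is smooth and is supported in the intervals $(j,j+1)$, $j\in S_n$. Each of its derivatives is $O(n/\sqrt{M_n})=O(n^2K^{-n/2})$.

\emph{Step 3: extension to the torus.} Let $\psi$ be a smooth function supported in the unit ball of $\RR^{m-1}$, with $\psi(0)=1$. For $0\le s\le1$ and $y\in\TT^{m-1}$ define
\[
p_n(s,y+s\alpha)=\sum_{j\in S_n}\psi\Big(\frac{y-j\alpha}{\rho_n}\Big)\,k_n(j+s).
\]
This is a smooth function on $\TT^m$, and the summands have disjoint supports. Therefore
\[
\|p_n\|_{C^r}\le C_r\,n^2K^{-n/2}K^{nr/(m-1)},
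\]
and $p=\sum_np_n$ is $C^r$ for every $r<(m-1)/2$.

By separation, $p_i(\omega t)=k_i(t)$ for $0\le t\le T_{i+2}$. Hence $p(\omega t)=0$ on $[0,T_1]$, and on $[T_n,T_{n+1}]$ we have
\[
p(\omega t)=k_n(t)+\sum_{i\le n-2}p_i(\omega t).
\]
By \eqref{eq:avoid}, the last sum vanishes on $[j,j+1]$ for $j\in S_n$. At the other times of the stage, $\xi=0$, and the sum lies in $\operatorname{span}\{e_1,\dots,e_{n-1}\}$, which is orthogonal to $g$. So the sum has no effect in \eqref{eq:sys}, and $(\xi,g)$ is a solution for the regressor $p(\omega t)$. Since $g(T_n)=R(T_n)e_n$, the function $g$ does not converge.

\emph{Step 4: the kernel.} Using a tubular neighborhood and a cutoff, extend $p\circ\chi^{-1}$ to a compactly supported map $\Psi:\Rd\to\ell^2$ of the same regularity. Let $\knl(x,y)=\dotp{\Psi(x),\Psi(y)}$. The correspondence $\knl_x\mapsto\Psi(x)$ identifies $\Hx$ isometrically with a closed subspace of $\ell^2$. The component of $g(t)$ orthogonal to $\Ho$ is constant and does not enter \eqref{eq:sys}. Subtracting it gives a solution in $\Rd\times\Ho$ whose function error does not tend to zero.
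\end{proof}

\end{document}
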